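# Dimension-Free Constant Regret for Contextual Bandits with Deep Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic contextual bandits whose representation is a deep network learned online. Existing constant-regret bounds for representation learning need a finite set of candidates, a spectral condition (HLS), and a lower bound on the misspecification of the wrong candidates. We show that networks with analytic activations, such as tanh or GELU, need none of these. Suppose that the rewards have a gap, every action is sometimes optimal, and the contexts have bounded density with respect to an unknown log-concave measure. Then any no-regret algorithm can be converted into one with constant expected regret. For norm-bounded networks of fixed depth on $d$ inputs, regret $O(\log d)$ is achievable **for every horizon and every width**, and the dependence on $d$ is optimal. For ReLU networks under the same conditions, every algorithm suffers regret $T^{1/2-\epsilon}$ up to horizons exponential in $d$. Without a gap, and with regular decision boundaries, we obtain constant or polylogarithmic regret that is nearly linear in the number of weights.

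## 1 Introduction

A contextual bandit algorithm chooses actions from side information and sees only the rewards of the actions it chooses. With high-dimensional contexts, its performance depends on how they are represented. In practice the representation is a neural network, trained on the data that the algorithm itself collects. A basic question is how much exploration this training requires.

For a fixed linear representation, a finite amount can be enough. If the features of the optimal actions span the feature space (the HLS condition), exploitation reveals the whole parameter and the regret stays bounded [1, 2]. Tirinzoni et al. [3] asked whether this survives when the representation is learned. Their algorithm, BanditSRL, achieves constant regret over a finite set of representations, and its neural version performs well empirically. Two obstacles keep their theorem from covering networks. **1)** The bound scales with the inverse of the smallest misspecification in the set, which can be made arbitrarily small by perturbing the weights of a realizable network. **2)** An HLS representation is assumed to exist, and existence alone is not enough: without the misspecification assumption, representation learning can be as hard as learning with no structure [4].

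We prove a constant-regret theorem for the networks themselves. Two analytic networks that nearly agree where an action is optimal also nearly agree elsewhere, outside a set of exponentially small probability. The rate does not depend on the input dimension or on the number of neurons, and this property can take the place of HLS. Our contributions are the following.

1. We introduce a nonlinear HLS condition and an algorithm, BanditCert, that exploits it on top of any no-regret algorithm. BanditCert remains no-regret when the condition fails.
2. We prove that the condition holds automatically for analytic classes when the contexts are smooth and every action is sometimes optimal. With a gap, this gives regret $O(\log d)$ for deep networks of any width. A variant needs only least-squares fits.
3. We remove the gap. With regular decision boundaries, the regret is constant if the context density vanishes on the boundaries at any polynomial rate, and polylogarithmic if it is bounded above and below.
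4. We show that the order $\log d$ cannot be improved, and that changing the activation to ReLU makes the worst-case regret exponential in $d$.

## 2 Preliminaries

The context space $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and the action set $\mathcal A$ has $A\ge2$ elements. In round $t$ the learner sees an independent context $x_t\sim\rho$ and picks $a_t$. It receives $y_t\in[-1,1]$, drawn from a law that depends only on $(x_t,a_t)$ and has mean $\mu(x_t,a_t)$.

For a function $f$ on $\mathcal X\times\mathcal A$, let $\pi_f$ be its greedy policy, with ties broken in a fixed order. Put
$$\pi^\star=\pi_\mu,\qquad \Delta(x,a)=\mu(x,\pi^\star(x))-\mu(x,a),\qquad \Delta(x)=\min_{a\ne\pi^\star(x)}\Delta(x,a).$$
The regret is $R_T=\sum_{t\le T}\Delta(x_t,a_t)$. The per-round regret of a policy $\pi$ according to a model $f$ is
$$\mathrm{Reg}_f(\pi)=\mathbb E_{x\sim\rho}\big[\max_af(x,a)-f(x,\pi(x))\big].$$
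The learner is given a class $\mathcal F$, for instance all functions $\phi(x,a)^{\mathsf T}\theta$ with $\phi$ the last hidden layer of a network.

**Assumption 1 (Realizability and complexity).** $\mathcal F$ is a sup-norm compact set of continuous functions $\mathcal X\times\mathcal A\to[-1,1]$, and $\mu\in\mathcal F$. For all $n$, all $x_1,\dots,x_n$ and all $u\in(0,1]$, the class contains a $u$-cover of itself of size at most $e^{\mathcal H(u)}$ for the distance $\frac1n\sum_t\max_a|f(x_t,a)-f'(x_t,a)|$. Here $\mathcal H(u)=Du^{-q}$ with known $D,q\ge1$.

We call $\mathcal F$ *parametric* if we can use the smaller function $\mathcal H(u)=D\log(e/u)$, and then set $q=1$. In both cases $\mathcal H(u)=D$ for $u>1$.

**Assumption 2 (Analyticity).** There are $M\ge1$ and $w\in(0,1]$ such that, for all $f\in\mathcal F$, $a\in\mathcal A$ and $x,x'\in\mathcal X$, the map $u\mapsto f(x+u(x'-x),a)$ extends holomorphically to the complex $w$-neighborhood of $[0,1]$, with modulus at most $M$.

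**Assumption 3 (Smooth contexts).** $\rho\le\kappa\nu$ for some $\kappa\ge1$ and some probability measure $\nu$ with a log-concave density on $\mathcal X$.

**Assumption 4 (No useless action).** There are $p,\Delta\in(0,1]$ such that $\rho\{x:\pi^\star(x)=a,\ \Delta(x)\ge\Delta\}\ge p$ for every action $a$.

We say that the instance *has a gap* if, in addition, $\Delta(x)\ge\Delta$ almost surely, as is assumed in [3]. The learner knows none of $\rho,\nu,\kappa,p,\Delta,M,w$.

Asm. 3 puts no lower bound on the density, so the support may be disconnected. For example, $\rho$ may be any log-concave measure conditioned on an event of probability $1/\kappa$, such as $\{\Delta(x)\ge\Delta\}$. In a bandit built from a classification problem, Asm. 4 says that every label occurs. These assumptions are not comparable with those of [3], which allow any $\rho$ but restrict the set of representations.

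**Related work.** Bounded regret is known for structured bandits in which the optimal action reveals its own optimality [5, 6]. Related identifiability conditions characterize the success of greedy algorithms in finite problems [7, 8]. These results do not say whether the conditions hold for networks, or with what constants. For general classes, regression oracles give $\sqrt T$-type regret [11], as does the tangent-kernel analysis of networks [12]. Instance-dependent bounds involve the eluder dimension or a disagreement coefficient [9, 10], which can be of order $d$ already for linear functions with $\ell_1$-bounded weights.

Conditions like Asm. 4 are standard in linear and sparse linear bandits [13, 14], and diverse contexts can make exploration unnecessary in linear models [15, 16]. Hu et al. [17] extrapolate from the optimal regions for Hölder rewards, with rates that depend on the dimension. In supervised learning, exponential rates under a gap follow from pointwise deviation bounds [22], and smooth activations are known to help uniform convergence [23]. We know of no earlier horizon-independent regret bound for deep networks that is uniform in the width and logarithmic in the dimension.

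Our main analytic tool is the localization inequality of Nazarov, Sodin and Volberg [18]. They applied it to analytic functions in [19], and Lemma B.3 is a version of their argument. The one-dimensional step is a classical propagation-of-smallness estimate (see [21]). Kalavasis et al. [20] used related inequalities for polynomials to control distribution shift.

## 3 A General Framework for Certifying a Learned Policy

BanditCert (Alg. 1) wraps a *base algorithm* $\mathfrak A$. It has two mechanisms: ① a least-squares fit that learns the representation, and ② a test that decides whether the fitted policy can replace $\mathfrak A$.

It uses two sequences. The statistical accuracy $\alpha_n$ is the unique positive solution of
$$n\alpha_n=C_0\big(\mathcal H(\alpha_n/C_0)+\log 2n\big),\tag{1}$$
where $C_0\ge1$ is an absolute constant fixed in Lemma B.1. The sequence $\eta_n\downarrow0$ is a known guarantee for $\mathfrak A$: a fresh copy run for $n$ rounds has expected regret at most $n\eta_n$. Enlarging $\eta_n$ if needed, we assume $\eta_n\ge\sqrt{\alpha_n}$.

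> **Algorithm 1: BanditCert**
>
> For phases $j=0,1,2,\dots$, with $n=2^j$:
>
> 1. Play $2n$ rounds. Use $\hat\pi_{j-1}$ if $j\ge1$ and the previous test passed. Otherwise use a fresh copy of $\mathfrak A$.
> 2. On the first $n$ rounds, let $E_j(f)=\frac1n\sum_t(f(x_t,a_t)-y_t)^2$. Compute $\hat f_j\in\arg\min_{\mathcal F}E_j$ and $\hat\pi_j=\pi_{\hat f_j}$.
> 3. Let $\mathcal F_j=\{f\in\mathcal F:E_j(f)\le E_j(\hat f_j)+\alpha_n\}$.
> 4. On the last $n$ contexts, compute $\Gamma_j=\max_{f\in\mathcal F_j}\frac1n\sum_t\big[\max_af(x_t,a)-f(x_t,\hat\pi_j(x_t))\big]$.
> 5. The test passes if $\Gamma_j\le\eta_n$.

**Mechanism ① (lines 2–3).** All layers are fitted by least squares, without a spectral penalty. The set $\mathcal F_j$ is the analogue of the mean-square-error constraint of [3]. It may contain misspecified representations in every phase, and the analysis never needs them to be eliminated.

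**Mechanism ② (lines 4–5).** The test looks for a model that fits the data and under which the greedy policy has noticeable regret. If there is none, exploitation is as safe as running $\mathfrak A$, up to a constant factor. The search ranges over the whole class, so it accounts for uncertainty in the hidden layers.

**Comparison to BanditSRL.** The phases, the restarts and the idea of a test on top of an arbitrary base algorithm come from [3]. The test there certifies one action at the current context, for a fixed representation. Requiring such a certificate over the whole class would cost a factor of $d$. To see why, let $x$ be a typical point of the uniform distribution on $[-1,1]^d$. The function $\langle\operatorname{sign}(x),\cdot\rangle/d$ has weights of unit $\ell_1$ norm and value about $1/2$ at $x$, but mean square $1/(3d)$. Thus, for order $d$ rounds, a typical context is disputed by *some* plausible model. Our test only needs *each* plausible model to dispute few contexts.

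### 3.1 Instantiation with Neural Networks

An *$(L,B)$-network* on $[-1,1]^d$ has $L$ hidden layers of any widths with activation $\sigma$, followed by an affine output unit. At every unit, the $\ell_1$ norm of the incoming weights plus the absolute value of the bias is at most $B\ge1$. An *$(L,B)$-class* is a compact class with values in $[-1,1]$ in which each $f(\cdot,a)$ is such a network. The actions may share any layers.

We call $\sigma$ *analytic* if it is real on $\mathbb R$ and holomorphic with bounded derivative on the strip $|\operatorname{Im}z|\le1/2$. This covers tanh, sigmoid, softplus, GELU, SiLU and sine.

**Lemma 3.1.** *An $(L,B)$-class with analytic activation satisfies Asm. 2 with $M,w$ depending only on $(\sigma,L,B)$. It satisfies the covering condition of Asm. 1 with $q=2L+2$ and $D=C\log 2d$. If it has a fixed architecture with $P$ weights, it is also parametric with $D=CP\log 2P$. Here $C$ depends only on $(\sigma,L,B,A)$.*

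## 4 Theoretical Guarantees

All proofs are in the appendix. The base algorithm enters the main bounds only through
$$\tau_{\rm alg}=\min\{n:\eta_n\le p\Delta/192\},$$
the time it needs to reach a fixed average regret. Explore-then-commit has $\tau_{\rm alg}\le CD$, with $C$ depending only on $(A,q,p,\Delta)$ (App. E).

### 4.1 Constant Regret Bound for Analytic Representations

**Theorem 4.1.** *Let Asm. 1–4 hold and let the instance have a gap. For every $T$, BanditCert satisfies*
$$\mathbb E R_T\le24\,\tau_{\rm alg}+CD,$$
*where $C$ depends only on $(A,q,M,w,\kappa,p,\Delta)$.*

The constant $C$ does not depend on $d$, $\mathcal X$ or $\nu$. Up to this constant, the regret over an infinite horizon is $D$, the order of the sample size that suffices for regression to a fixed accuracy. Lemma 3.1 gives the result for networks.

**Corollary 4.2.** *Let $\mathcal F\ni\mu$ be an $(L,B)$-class with analytic activation and arbitrary widths. Let Asm. 3–4 hold with a gap. With explore-then-commit as base algorithm,*
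$$\sup_T\ \mathbb E R_T\le C\log 2d,$$
*where $C$ depends only on $(\sigma,L,B,A,\kappa,p,\Delta)$.*

The proof has to overcome two difficulties. First, a policy with low regret gives almost no data on an action outside the region where that action is optimal. Second, even with data everywhere, Markov's inequality turns a mean-square error $\alpha_n$ into a mistake probability of order $\alpha_n/\Delta^2$, which is not summable over time. One inequality handles both. We show that an error $\alpha$ *on the optimal actions alone* implies a mistake probability at most $C\exp(-\alpha^{-1/(2N)}/C)$, where
$$N=6^{\lceil4/w\rceil}\lceil\log_2(8M/\Delta)\rceil.$$
This is summable under any polynomial rate of regression, including the slow rates that hold uniformly in the width.

The resulting constant is $C=(2qNA\kappa/(p\Delta))^{O(qN)}$. It is polynomial in $A$, $\kappa$ and $1/p$ and quasi-polynomial in $1/\Delta$, but it grows very quickly with the depth and the weight norms.

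### 4.2 Additional Results

**Arbitrary classes.** Theorem 4.1 follows from a reduction that uses neither analyticity nor smooth contexts. Call $f\in\mathcal F$ *$(\alpha,r)$-consistent* if
$$\mathbb E_{x\sim\rho}\min\big\{(f-\mu)(x,\pi^\star(x))^2,\ \theta\Delta(x)\big\}\le9\alpha+2\theta r\qquad\text{for all }\theta\in[0,1].\tag{2}$$
This is what can be inferred when $f$ fits, to accuracy $\alpha$, data collected with average regret $r$.

**Definition 4.1 (Nonlinear HLS).** An instance is *$\psi$-HLS* with thresholds $\alpha_0,r_0\in(0,1]$ if the following holds for all $0<\alpha\le\alpha_0$ and $0\le r\le r_0$. We have $0\le\psi(\alpha)\le\sqrt\alpha/8$, and any two $(\alpha,r)$-consistent $f,f'$ satisfy
$$\mathrm{Reg}_f(\pi_{f'})\le\psi(\alpha)+r/96.$$

A linear HLS instance with a gap satisfies this with $\psi=0$, since (2) with $\theta=1$ then controls $f-\mu$ uniformly.

**Theorem 4.3.** *Let Asm. 1 hold. In the sums below, $n$ ranges over the powers of two.*

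*(i) On every instance, $\mathbb ER_T\le20+12\sum_{n\le T}n\eta_n=o(T)$.*

*(ii) On a $\psi$-HLS instance, let $\tau$ be the first power of two with $\alpha_\tau\le\alpha_0$ and $\eta_\tau\le r_0/24$. Then*
$$\mathbb ER_T\le12\tau+32+8\sum_{\tau\le n\le T}n\,\psi(\alpha_n).$$

**No gap.** If the contexts fill $\mathcal X$, they come arbitrarily close to the decision boundaries. Let $h_a(x)=\mu(x,a)-\max_{b\ne a}\mu(x,b)$ be the advantage of action $a$.

**Assumption 5 (Regular boundaries).** The measure $\nu$ is uniform on $\mathcal X$, and for some $\beta\ge0$,
$$\kappa^{-1}\Delta(x)^\beta\le \frac{d\rho}{d\nu}(x)\le\kappa\,\Delta(x)^\beta.$$
There are also $c\in(0,1]$ and vectors $v_1,\dots,v_J$ such that, whenever $|h_a(x)|\le c$, some $v_i$ satisfies
$$x+v_i\in\mathcal X,\qquad h_a(x+uv_i)\ge h_a(x)+cu\quad\text{for all }u\in[0,1].\tag{3}$$

Condition (3) is generic. For any analytic network on the cube, it holds for almost every choice of output biases, with some $c$ and $J$ (App. E).

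**Theorem 4.4.** *Let Asm. 1–5 hold and let $\mathcal F$ be parametric. For every $T$, BanditCert satisfies*
$$\mathbb ER_T\le24\,\tau_{\rm alg}+\begin{cases}CD&\text{if }\beta>0,\\ CD\log^5(e+T/D)&\text{if }\beta=0,\end{cases}$$
*where $C$ depends only on $(A,M,w,\kappa,p,\Delta,\beta,c,J)$.*

The case $\beta=0$ corresponds to the usual margin condition, under which the minimax regret is of order $\log T$ even for linear rewards [13].

**Least squares only.** The constrained problem in line 4 can be replaced by counting, at the price of the fallback guarantee in Theorem 4.3(i). Use phases of length $n=2^j$, and call a phase *balanced* if every action was played at least $n/\log(e+1/\alpha_n)$ times in it. After a balanced phase, play the greedy policy of its least-squares fit. In every other phase, play uniformly at random.

**Theorem 4.5.** *Under the conditions of Theorem 4.1, this algorithm satisfies $\sup_T\mathbb ER_T\le CD$, with $C$ depending on the same parameters. It computes $O(\log T)$ least-squares fits in $T$ rounds.*

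**Lower bounds.** Let the rewards take values in $\{-1,1\}$.

**Theorem 4.6.** *The following statements hold for every algorithm.*

*(i) (Dimension.) For the $(1,1)$-class with tanh activation and two actions, some instance with a gap and $(\kappa,p,\Delta)=(2,\frac12,\frac12)$ has $\sup_T\mathbb ER_T\ge\frac18\lfloor(\log_2d-2)/4\rfloor$.*

*(ii) (ReLU.) For every $\epsilon>0$ there are $B,T_0$, depending only on $\epsilon$, with the following property. If $T_0\le T\le4^{d-1}$, then some two-action instance given by $(2,B)$ ReLU networks, with a gap and $(\kappa,p,\Delta)=(4,\frac18,\frac1{16})$, has $\mathbb ER_T\ge T^{1/2-\epsilon}$.*

*(iii) (Useless actions.) Suppose that $\Delta(x)\ge\Delta$ almost surely and that some action $a$ is almost never optimal. Let $f\in\mathcal F$ agree with $\mu$ on the other actions, satisfy $|f(\cdot,a)|\le1/2$, and make $a$ uniquely optimal with positive probability. Then bounded expected regret under $\mu$ implies linear regret under $f$.*

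Part (iii) is the standard change-of-measure obstruction [4, 5], and shows that Asm. 4 cannot be dropped. Table 1 summarizes the results for networks.

| Activation | Instance | Expected regret |
|---|---|---|
| Analytic | Gap | $O(\log d)$ for any width, tight for tanh |
| Analytic | No gap, $\beta>0$ | $O(P\log P)$ |
| Analytic | No gap, $\beta=0$ | $O(P\log P\cdot\log^5T)$ |
| ReLU | Gap | At least $T^{1/2-\epsilon}$ in the worst case, for $T_0\le T\le4^{d-1}$ |

*Table 1: Depth, weight norms, number of actions and the constants of Asm. 3–5 are held fixed.*

## 5 Conclusion

With smooth contexts, analytic networks have the property that spectral regularization is designed to produce: data from optimal actions certify the policy. This gives constant regret at a cost logarithmic in the input dimension and independent of the width. ReLU networks with the same kind of norm bounds admit no such guarantee.

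The results are statistical. They assume that the training problems can be solved, and their constants are far from practical for large depths or norms. Open questions include the optimal dependence on the weight norms and an extension to reinforcement learning.

# Appendix

## A Notation

We write $g=f-\mu$ for the error of a model $f$, so $|g|\le2$. Under Asm. 2, the restrictions of $g(\cdot,a)$ to segments extend holomorphically with bound $2M$. The regret of phase $j$ is $R^{(j)}$, and $|E|$ is the length of a subset $E$ of a line. For $s\in(0,1]$ we put
$$N(s)=6^{\lceil4/w\rceil}\lceil\log_2(4M/s)\rceil.$$
The letter $C$ denotes constants that depend only on the parameters allowed in the statement being proved.

The sequence $\alpha_n$ is nonincreasing and at least $D/n$. For $n\ge D$, substituting in (1) and using $\log2n\le D+\log(n/D)$ gives
$$\alpha_n\le4C_0(D/n)^{1/(1+q)},\qquad\text{and}\qquad\alpha_n\le2C_0\frac Dn\log\frac{en}D\ \text{ in the parametric case}.\tag{4}$$

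## B Analysis of BanditCert

### B.1 Good events

**Lemma B.1.** *Let $C_0$ be a large enough absolute constant. Fix a phase $j$ and write $n=2^j$, $\alpha=\alpha_n$. Conditionally on the earlier phases, the following hold together with probability at least $1-n^{-2}$.*

*(a) $\mu\in\mathcal F_j$, and every $f\in\mathcal F_j$ has $\frac1n\sum_tg(x_t,a_t)^2\le4\alpha$ on the first $n$ rounds.*

*(b) Every $f\in\mathcal F_j$ is $(\alpha,R^{(j)}/n)$-consistent.*

*(c) $\mathrm{Reg}_\mu(\hat\pi_j)\le2\Gamma_j+\alpha$ and $\Gamma_j\le2\sup_{f\in\mathcal F_j}\mathrm{Reg}_f(\hat\pi_j)+\alpha$.*

*Proof.* (a) Condition also on the first $n$ contexts, and take an $(\alpha/12)$-cover of $\mathcal F$ on them. The noises $\xi_t=y_t-\mu(x_t,a_t)$ are still 1-sub-Gaussian martingale differences. For a fixed $f$, with $g_t=g(x_t,a_t)$, we therefore have $\mathbb E\exp(\frac12\sum g_t\xi_t-\frac18\sum g_t^2)\le1$. By Markov's inequality,
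$$Z(f):=\frac1n\sum_t\Big(2g_t\xi_t-\frac{g_t^2}2\Big)\le\frac\alpha2$$
except with probability $e^{-n\alpha/8}$. The map $Z$ is 6-Lipschitz for the covering distance. Hence $Z\le\alpha$ on all of $\mathcal F$, except with probability $\exp(\mathcal H(\alpha/12)-n\alpha/8)$. On this event,
$$E_j(f)-E_j(\mu)\ge\frac1{2n}\sum_tg_t^2-\alpha\qquad\text{for all }f\in\mathcal F.$$
Taking $f=\hat f_j$ shows that $\mu\in\mathcal F_j$. Every $f\in\mathcal F_j$ has $E_j(f)\le E_j(\mu)+\alpha$, which gives the second claim.

(b) Let $G_{f,\theta}(x)=\min\{g(x,\pi^\star(x))^2,\theta\Delta(x)\}\in[0,4]$. Considering the cases $a_t=\pi^\star(x_t)$ and $a_t\neq\pi^\star(x_t)$ separately,
$$G_{f,\theta}(x_t)\le g_t^2+\theta\Delta(x_t,a_t).$$
By (a), the empirical mean of $G_{f,\theta}$ is at most $4\alpha+\theta R^{(j)}/n$ for $f\in\mathcal F_j$. The class $\{G_{f,\theta}:f\in\mathcal F,\theta\in[0,1]\}$ has empirical $L^1$ covers of radius $u$ and size at most $(2+4/u)e^{\mathcal H(u/8)}$. Lemma F.1 with $u=\alpha$ gives (2).

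(c) Condition on the first $n$ rounds. Then $\hat\pi_j$ is fixed and the last $n$ contexts are i.i.d. The functions $x\mapsto\max_af(x,a)-f(x,\hat\pi_j(x))$ take values in $[0,2]$ and are 2-Lipschitz in $f$. Apply Lemma F.1 to them with $u=\alpha$, and use $\mu\in\mathcal F_j$.

By (1) and $\alpha\ge1/n$, each of the three failure probabilities is at most $1/(3n^2)$ for large $C_0$. ∎

### B.2 Proof of Theorem 4.3

Fix $j$ and write $n=2^j$, $\alpha=\alpha_n$, $\eta=\eta_n$ and $r=R^{(j)}/n$. Phase $j+1$ has $4n$ rounds, so the failure of the event of Lemma B.1 contributes at most $8n\cdot n^{-2}=8/n$ to $\mathbb ER^{(j+1)}$. We work on that event and condition on the first $j+1$ phases.

If the test fails, the next phase has expected regret at most $4n\eta$. If it passes, then $\mathrm{Reg}_\mu(\hat\pi_j)\le\min\{2,2\eta+\alpha\}\le3\eta$, because $\eta\ge\sqrt\alpha$. In both cases the next phase costs at most $12n\eta$. It starts by time $T$ only if $n\le T$, and $R^{(0)}\le4$. Summing proves (i).

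For (ii), let $n\ge\tau$. There are two cases.

- If $r\ge24\eta$, the next phase costs at most $12n\eta\le R^{(j)}/2$.
- If $r<24\eta$, then $r\le r_0$. By Lemma B.1(b) and Definition 4.1, every $f\in\mathcal F_j$ has $\mathrm{Reg}_f(\hat\pi_j)\le\psi(\alpha)+r/96$. Since $\alpha\le\eta^2\le\eta/24$, Lemma B.1(c) gives $\Gamma_j\le\eta/4+\eta/2+\eta/24\le\eta$. So the test passes. As $\mu\in\mathcal F_j$, the next phase costs at most $4n\psi(\alpha)+R^{(j)}/24$.

It follows that
$$\mathbb ER^{(j+1)}\le4n\psi(\alpha_n)+\tfrac12\mathbb ER^{(j)}+8/n.$$
Sum over $\tau\le n\le T$ and move the terms $\frac12\mathbb ER^{(j)}$ to the left. The phase with $n=\tau$ costs at most $4\tau$, so the later phases cost at most $4\tau+32+8\sum n\psi(\alpha_n)$. The phases with $n\le\tau$ cost at most $8\tau$ in total. ∎

### B.3 Dimension-free propagation of smallness

**Lemma B.2.** *Let $\varphi$ be real on $[0,1]$ and holomorphic on its $w$-neighborhood, with $|\varphi|\le2M$. If $\max_{[0,1]}|\varphi|\ge s$ for some $s\in(0,1]$, then for all $\varepsilon>0$,*
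$$|\{u\in[0,1]:|\varphi(u)|\le\varepsilon\}|\le12\,\varepsilon^{1/N(s)}.$$

*Proof.* Put $\chi=\varphi/(2M)$. Cauchy's estimate gives $|\chi^{(k)}|\le k!\,w^{-k}$ on $[0,1]$.

Let $I\subset[0,1]$ be a closed interval with $|I|\le w/2$, and let $E\subset I$ be closed with $|E|>0$. For any $k\ge1$, choose $k$ points of $E$ whose consecutive distances are at least $|E|/k$. On $I$, the absolute values of the Lagrange basis polynomials for these points sum to at most
$$\sum_{i=1}^k\frac{(k|I|/|E|)^{k-1}}{(i-1)!\,(k-i)!}\le\Big(\frac{6|I|}{|E|}\Big)^k.$$
The interpolation remainder is at most $(|I|/w)^k\le2^{-k}$. Therefore
$$\max_I|\chi|\le(6|I|/|E|)^k\max_E|\chi|+2^{-k}.\tag{5}$$

Cut $[0,1]$ into $\lceil4/w\rceil$ equal pieces. Suppose that $\max|\chi|\ge2^{1-k}$ on one piece. Apply (5) with $E$ a neighboring piece and $I$ the union of the two. This gives $\max_E|\chi|\ge24^{-k}\ge2^{1-6k}$. Some piece satisfies the hypothesis with $k=\lceil\log_2(4M/s)\rceil$. By iteration, every piece has $\max|\chi|\ge2^{1-N}$, where $N=N(s)$.

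Finally, apply (5) to each piece $I$, with $k=N$ and $E=I\cap\{|\varphi|\le\varepsilon\}$. If $|E|>0$, we get $2^{-N}\le(6|I|/|E|)^N\varepsilon$, that is, $|E|\le12\varepsilon^{1/N}|I|$. Sum over the pieces. ∎

**Lemma B.3.** *Under Asm. 1–3, for all $f\in\mathcal F$, $a\in\mathcal A$, $s\in(0,1]$ and $\varepsilon>0$,*
$$\nu\{|g(\cdot,a)|\ge s\}\le\exp\Big(1-\tfrac1{12}\,\nu\{|g(\cdot,a)|<\varepsilon\}\;\varepsilon^{-1/N(s)}\Big).$$

*Proof.* Let $\lambda=\varepsilon^{-1/N(s)}/12$. The claim is trivial if $\lambda\le1$. Otherwise $\varepsilon<12^{-N(s)}\le s$. Let $E=\{|g(\cdot,a)|\ge\varepsilon\}$, and take any $x$ with $|g(x,a)|\ge s$. Then $x\in E$. By Lemma B.2, $E$ occupies a fraction at least $1-1/\lambda$ of every segment of $\mathcal X$ through $x$. Lemma F.2 now gives
$$\nu\{|g(\cdot,a)|\ge s\}\le\nu(E)^\lambda\le e^{-\lambda(1-\nu(E))}.\qquad∎$$

**Lemma B.4.** *Let Asm. 1–4 hold. If $f$ is $(\alpha,r)$-consistent with $\alpha\le p\Delta/36$ and $r\le p\Delta/8$, then for every action $a$ and every $s\in(0,1]$,*
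$$\nu\{|g(\cdot,a)|\ge s\}\le\exp\Big(1-\frac p{24\kappa}\Big(\frac p{36\alpha}\Big)^{1/(2N(s))}\Big).$$

*Proof.* Take $\varepsilon^2=36\alpha/p$ and $\theta=\varepsilon^2/\Delta\le1$. Let $U=\{x:\pi^\star(x)=a,\ \Delta(x)\ge\Delta\}$. On $U\cap\{|g(\cdot,a)|\ge\varepsilon\}$, the integrand in (2) is at least $\varepsilon^2$. So this set has $\rho$-measure at most $9\alpha/\varepsilon^2+2r/\Delta\le p/2$. Since $\rho(U)\ge p$, we get $\nu\{|g(\cdot,a)|<\varepsilon\}\ge p/(2\kappa)$. Apply Lemma B.3. ∎

### B.4 Regret bound with a gap: proof of Theorem 4.1

Let $r_0=p\Delta/8$ and $N=N(\Delta/2)$. Let $f,f'$ be $(\alpha,r)$-consistent, with $r\le r_0$ and $\alpha\le p\Delta/36$. At a context with $\Delta(x)\geq\Delta$ where both models have error below $\Delta/2$ on every action, $\pi_f(x)=\pi_{f'}(x)=\pi^\star(x)$. Lemma B.4 and a union bound give
$$\mathrm{Reg}_f(\pi_{f'})\le\psi(\alpha):=4A\kappa\exp\Big(1-\frac p{24\kappa}\Big(\frac p{36\alpha}\Big)^{1/(2N)}\Big).$$
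This function decays faster than every power of $\alpha$. Hence the instance is $\psi$-HLS, with a threshold $\alpha_0$ that depends only on the parameters in the theorem.

By (4), the time $\tau$ of Theorem 4.3 satisfies $D\le\tau\le2\tau_{\rm alg}+CD$. Moreover $\psi(\alpha)\le C\alpha^{2(1+q)}$, so (4) gives $n\psi(\alpha_n)\le CD^2/n$ for $n\ge D$. The sum of these terms over powers of two is at most $CD$. Theorem 4.3(ii) completes the proof. ∎

### B.5 Regret bound without a gap: proof of Theorem 4.4

Near a boundary, Lemma B.4 loses too much accuracy. We use it only to confine the mistakes to a thin band, and then extrapolate into that band with a polylogarithmic loss.

**Lemma B.5 (Short-range extrapolation).** *Let $\varphi$ be real on $[0,1]$ and holomorphic on its $w$-neighborhood, with $|\varphi|\le2M$. For an integer $k\ge1$ and $u_0=w/(16k^2)$,*
$$\varphi(0)^2\le\frac8{u_0}\int_{u_0}^1\varphi(u)^2\,du+32M^24^{-k}.$$

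*Proof.* Let $Q$ be the Taylor polynomial of $\varphi$ at $0$ of degree $k-1$. On $I=[0,w/2]$ we have $|\varphi-Q|\le2M2^{-k}$. Markov's polynomial inequality states that $\max_I|Q'|\le(2k^2/|I|)\max_I|Q|$. Hence $|Q|\ge\frac12\max_I|Q|\ge\frac12|\varphi(0)|$ on a subinterval of length $|I|/(4k^2)=2u_0$. A part of it of length at least $u_0$ lies in $[u_0,1]$, and there $|\varphi(0)|\le2|\varphi(u)|+4M2^{-k}$. Square this and average over that part. ∎

**Lemma B.6.** *Let $W_a(f)=\mathbb E_{x\sim\rho}\big[|g(x,a)|\,\mathbf 1\{|g(x,a)|\ge|h_a(x)|/2\}\big]$. For all $f,f'\in\mathcal F$,*
$$\mathrm{Reg}_f(\pi_{f'})\le4\sum_a\big(W_a(f)+W_a(f')\big).$$

*Proof.* Fix $x$, and let $\omega$ be the largest of the $2A$ integrands on the right. The error of either model at any action $e$ is then at most $\max\{\omega,|h_e(x)|/2\}$. Let $a=\pi_f(x)$ and $b=\pi_{f'}(x)$. We may assume $a\ne b$.

Suppose that $e\in\{a,b\}$ differs from $\pi^\star(x)$. The model that prefers $e$ has error at least $\Delta(x,e)/2$ at $e$ or at $\pi^\star(x)$. Both $|h_e(x)|$ and $|h_{\pi^\star(x)}(x)|$ are at most $\Delta(x,e)$, so this error is counted in $\omega$. Thus $\Delta(x,e)\le2\omega$.

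At least one of $a,b$ differs from $\pi^\star(x)$, so $\Delta(x)\le2\omega$ as well. Therefore $|h_a(x)|,|h_b(x)|\le2\omega$, and the errors at $a$ and $b$ are at most $\omega$. We conclude that $f(x,a)-f(x,b)\le\Delta(x,b)+2\omega\le4\omega$. ∎

*Proof of Theorem 4.4.* Let $f$ be $(\alpha,r)$-consistent with $r\le r_0=p\Delta/8$. Fix an action $a$ and abbreviate $g=g(\cdot,a)$, $h=h_a$. Set $m=3$ if $\beta=0$, and $m=3+6/\beta$ otherwise. Define
$$\ell=\log(1/\alpha),\qquad\bar s=\ell^{-m},\qquad k=\lceil\ell\rceil,\qquad u_0=\frac w{16k^2},\qquad\delta=\frac{cu_0}2.$$
Throughout, $\alpha$ is below a small enough constant. In particular $2\bar s\le\delta\le c$.

*Step 1: the error is small on most of $\mathcal X$.* We have $N(\bar s)\le C\log\ell$, and $\exp(\ell/(C\log\ell))$ grows faster than $\ell$. Lemma B.4 therefore gives
$$\nu\{|g|\ge\bar s\}\le\alpha^2.\tag{6}$$

*Step 2: the error inside the optimal region.* Let $V=\{h\ge\delta\}$ and $\theta=\bar s^2/\delta\le1$. On $V$, action $a$ is optimal, $\Delta(x)\ge\delta$ and $d\nu/d\rho\le\kappa\delta^{-\beta}$. On $V\cap\{|g|<\bar s\}$ the minimum in (2) equals $g^2$. Together with (6), this yields
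$$\int_Vg^2\,d\nu\le\kappa\delta^{-\beta}(9\alpha+2\theta r)+4\alpha^2\le C\ell^{2\beta}\big(\alpha+\ell^{2-2m}r\big).\tag{7}$$

*Step 3: the error near the boundary.* Fix $s\le\delta$. Let $S_i$ be the set of points with $|h(x)|\le s$ that satisfy (3) with $v_i$. These sets cover $\{|h|\le s\}$.

If $y-uv_i$ and $y-u'v_i$ both lie in $S_i$ with $0\le u<u'\le1$, then (3) gives $c(u'-u)\le2s$. Since $\nu$ is uniform, Fubini's theorem implies that for every measurable $G\ge0$,
$$\int_{S_i}\int_0^1G(x+uv_i)\,du\,d\nu(x)\le\frac{2s}c\int G\,d\nu.\tag{8}$$
Taking $G=1$ gives $\nu(S_i)\le2s/c$.

For $x\in S_i$ and $u\in[u_0,1]$ we have $h(x+uv_i)\ge cu_0-\delta=\delta$, so $x+uv_i\in V$. Apply Lemma B.5 to $u\mapsto g(x+uv_i)$, noting that $4^{-k}\le\alpha$. Integrate over $S_i$, use (8) with $G=g^2\mathbf 1_V$, and sum over $i$. By (7),
$$\int_{|h|\le s}g^2\,d\nu\le Cs\,\ell^{2+2\beta}\big(\alpha+\ell^{2-2m}r\big).\tag{9}$$

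*Step 4: the HLS modulus.* The sets $\{|g|\ge\bar s\}$ and $\{|h|\le\alpha^2\}$ contribute at most $C\alpha^2$ to $W_a(f)$. Elsewhere, the integrand vanishes unless $\alpha^2<|h|\le2\bar s$. Cover this range by $O(\ell)$ dyadic shells $\{s/2<|h|\le s\}$ with $s\le2\bar s$. On such a shell the integrand is at most $4g^2/s$. Also $d\rho/d\nu\le\kappa s^\beta$ there, because $\Delta(x)\le|h(x)|$. By (9),
$$W_a(f)\le C\alpha^2+C\ell^{3+2\beta-m\beta}\big(\alpha+\ell^{2-2m}r\big).$$
The exponent $3+2\beta-m\beta$ equals $3$ if $\beta=0$, and is below $-3$ if $\beta>0$. In both cases the coefficient of $r$ is at most $C/\ell$. By Lemma B.6, for a small enough constant $\alpha_0$ the instance is $\psi$-HLS with
$$\psi(\alpha)=C\alpha\log^3(1/\alpha)\ \text{ if }\beta=0,\qquad\psi(\alpha)=C\alpha\log^{-3}(1/\alpha)\ \text{ if }\beta>0.$$

*Step 5: summation.* As before, $D\le\tau\le2\tau_{\rm alg}+CD$. Write $z=n/D$. By (4), $1/z\le\alpha_n\le C\log(ez)/z$. For $n\ge\tau$, it follows that $n\psi(\alpha_n)$ is at most $CD\log^4(ez)$ if $\beta=0$, and at most $CD\log^{-2}(ez)$ if $\beta>0$. Sum over powers of two and apply Theorem 4.3(ii). ∎

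## C The Least-Squares Variant

*Proof of Theorem 4.5.* Let $p_n=1/\log(e+1/\alpha_n)$ and $N=N(\Delta/2)$. Consider a phase of length $n\ge CD$. Let $g$ be the error of its least-squares fit, and put $\varepsilon^2=10\alpha_n/p_n\le1$.

Apply Lemma B.1(a) to the $n$ rounds of the phase. For each action $a$, also apply Lemma F.1 with $u=\alpha_n$ to the functions $x\mapsto(\varepsilon^2-(f-\mu)(x,a)^2)_+$, $f\in\mathcal F$. All these conclusions hold except with probability $C/n^2$.

On this event, suppose that the phase is balanced. For every $a$, keeping only the rounds with $a_t=a$ gives
$$\frac1n\sum_t\big(\varepsilon^2-g(x_t,a)^2\big)_+\ge p_n\varepsilon^2-4\alpha_n=6\alpha_n.$$
The population mean is then at least $5\alpha_n/2=p_n\varepsilon^2/4$, so $\rho\{|g(\cdot,a)|<\varepsilon\}\ge p_n/4$. Apply Lemma B.3 with $s=\Delta/2$. Since $1/p_n$ is logarithmic in $1/\alpha_n$, the greedy policy differs from $\pi^\star$ with probability at most
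$$e_n:=A\kappa\exp\big(1-\alpha_n^{-1/(4N)}/(48\kappa)\big).$$

For $n\ge CD$ we have $e_{n/2}\le p/4$ and $p_n\le p/2$. Note also that $p\le1/A$. Except with probability $C/n^2$, the phase of length $n$ therefore uses a policy, uniform or greedy, that gives every action probability at least $3p/4$. By Hoeffding's inequality it is then balanced, except with probability $Ae^{-np^2/8}\le C/n^2$.

So the next phase has expected regret at most $4n(e_n+C/n^2)$. By (4), these terms sum to at most $CD$. The initial phases also cost at most $CD$. ∎

## D Lower Bounds

*Proof of Theorem 4.6(i).* Write $x^i$ for the $i$-th coordinate of $x$. In instance $i\in\{1,\dots,d\}$, the contexts are uniform on $\{x\in[-1,1]^d:|x^i|\ge1/2\}$, the actions are $a=\pm1$, and $\mu(x,a)=a\tanh x^i$. The stated values of $\kappa,p,\Delta$ are valid with $\nu$ uniform on the cube.

Given the context, the law of $z_t=a_ty_t$ does not depend on the action. Let $\mathbb P_0$ make the contexts uniform on the cube and the $z_t$ independent fair signs. The density $L_i$ of $(x_1,\dots,x_t,z_1,\dots,z_{t-1})$ under instance $i$, relative to $\mathbb P_0$, is at most $4^t$.

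The variables $L_i\operatorname{sign}(x_t^i)$ are orthogonal under $\mathbb P_0$, because flipping $x_t^i$ changes the sign of the $i$-th one only. Hence
$$\frac1d\sum_i\mathbb E_i[a_t\operatorname{sign}(x_t^i)]\le\Big\|\frac1d\sum_iL_i\operatorname{sign}(x_t^i)\Big\|_{L^2(\mathbb P_0)}\le\frac{4^t}{\sqrt d}.$$
For $t\le(\log_2d-2)/4$, this is at most $1/2$. In each such round the mistake probability, averaged over $i$, is at least $1/4$, and a mistake costs at least $1/2$. ∎

*Proof of Theorem 4.6(ii).* Fix $\zeta\in(0,1/4]$ and let $k=\lfloor\frac12\log_2T\rfloor\le d-1$. Let $v$ be the first coordinate of $x$, and $z_1,\dots,z_k$ the next $k$. By the Gilbert–Varshamov bound, there is a set $\mathcal S\subset\{\pm1\}^k$ with pairwise Hamming distances at least $\zeta k$ and size $m\ge2^{k(1-H_2(\zeta))}$. Here $H_2$ is the binary entropy.

Put $\mathrm{ramp}(u)=(u/\zeta)_+-(u/\zeta-1)_+$. For $s\in\mathcal S$, define
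$$b_s(x)=\frac1\zeta\Big(\frac1k\sum_{l=1}^k\mathrm{ramp}(s_lz_l)+\mathrm{ramp}(v-\tfrac12)-2+\zeta\Big)_+,\qquad K_s=\{v\ge\tfrac34,\ s_lz_l\ge\zeta\text{ for all }l\}.$$
The sets $K_s$ are disjoint, and $0\le b_s\le1$. The function $b_s$ equals $1$ on $K_s$. It vanishes on $\{v\le1/2\}$ and on every $K_{s'}$ with $s'\neq s$.

Let $\rho$ be uniform on $\{1/4\le|v|\le1/2\}\cup\bigcup_sK_s$. Then $\rho(K_s)\ge\gamma:=\frac18(\frac{1-\zeta}2)^k$. In every instance, action 1 has mean $v/4$. Action 2 has mean $0$ in the null instance, and mean $b_s/2$ in instance $s$. These are $(2,6/\zeta)$ ReLU networks. Every instance has a gap and satisfies Asm. 3–4 with the stated constants and $\nu$ uniform on the cube.

Suppose that the regret in the null instance is less than $m/32$. Then, for some $s$, the expected number of plays of action 2 in $K_s$ is below $1/2$. Let $t_s$ be the time of the first such play. Its law is the same in the null instance and in instance $s$, so $\mathbb P(t_s\le T)\le1/2$ in both. In instance $s$, each visit to $K_s$ before $t_s$ costs at least $1/4$. The regret there is at least
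$$\frac14\sum_{t\le T}\big(\rho(K_s)\mathbb P(t_s\ge t)-\mathbb P(t_s=t)\big)\ge\frac{\gamma T-1}8.$$
Thus some instance has regret at least $\min\{m/32,(\gamma T-1)/8\}$. Finally,
$$m\ge\tfrac12T^{(1-H_2(\zeta))/2},\qquad\gamma T\ge\tfrac18T^{(1+\log_2(1-\zeta))/2}.$$
Choose $\zeta$ so that both exponents exceed $1/2-\epsilon$, and then take $T_0$ large. ∎

*Proof of Theorem 4.6(iii).* Under $\mu$, the total number of plays of $a$ has finite mean. So it is at most some $m$ with probability at least $1/2$. Under $f$, each reward of action $a$ has probability at least $1/4$, and the other actions are unchanged. The same event therefore has probability at least $4^{-m}/2$ under $f$. On this event the regret under $f$ grows linearly, by the law of large numbers. Fatou's lemma gives the claim. ∎

## E Examples of Networks and Base Algorithms

*Proof of Lemma 3.1.* Let $\Lambda\ge1$ bound both $|\sigma(0)|$ and $|\sigma'|$ on the strip. There, $|\operatorname{Im}\sigma(z)|\le\Lambda|\operatorname{Im}z|$ and $|\sigma(z)|\le\Lambda(1+|z|)$.

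*Analyticity.* Take $w=(\Lambda B)^{-L}/4$. For $u$ in the $w$-neighborhood of $[0,1]$, the coordinates of $x+u(x'-x)$ have imaginary part at most $2w$ and modulus at most $3$. Each hidden layer multiplies the first bound by at most $\Lambda B$, and the second by at most $2\Lambda B$. So all arguments of $\sigma$ stay in the strip, and Asm. 2 holds with $M=3B(2\Lambda B)^L$.

*Covering numbers.* We follow Bartlett [24], working in empirical $L^2$. The inputs form a set of $d$ functions. Suppose that all possible units of some layer are covered to radius $u'$ by $e^H$ such units. Add their negatives and the constants $0,\pm1$ to the cover.

By random sampling (Maurey's argument), each convex combination of these functions is within $u$ of an average of $k=\lceil M^2/u^2\rceil$ of them. The next layer therefore has a cover of radius $\Lambda B(u'+u)$ and log-size at most $k(H+2)$. After $L+1$ steps, the radius is at most $Cu$ and the log-size is at most $Cu^{-2L-2}\log2d$. Cover each action separately and rescale $u$. Doubling the radius moves the centers into $\mathcal F$.

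With $P$ weights in $[-B,B]$, the network is $CP$-Lipschitz from the sup norm on weights to the sup norm on functions. A grid gives log-covering numbers at most $P\log(CP/u)$. ∎

**Explore-then-commit.** Given $n\ge D$ rounds, play uniformly for $m=\lceil\sqrt{Dn}\rceil$ of them, and then follow the least-squares fit. Apply Lemma B.1(a), and apply Lemma F.1 to the functions $(x,a)\mapsto g(x,a)^2$. Except with probability $m^{-2}$, the fit satisfies $\mathbb E_x\sum_ag(x,a)^2\le9A\alpha_m$. Its greedy policy then loses at most $2\mathbb E_x\max_a|g(x,a)|\le6\sqrt{A\alpha_m}$ per round. By (4), the average regret is at most
$$2m/n+6\sqrt{A\alpha_m}+2/m^2\le C\sqrt A\,(D/n)^{1/(4+4q)}.$$
The same bound holds for $\sqrt{\alpha_n}$. Hence $\tau_{\rm alg}\le CD$.

**Condition (3) is generic.** Let $\mathcal X$ be the cube, and let each $\mu(\cdot,a)$ be smooth on a neighborhood of it. For each face, each action $a$ and each nonempty set $\mathcal B$ of other actions, apply Sard's theorem to the map $x\mapsto(\mu(x,a)-\mu(x,b))_{b\in\mathcal B}$ on the relative interior of the face. For almost every choice of output biases, zero is a regular value of all these maps.

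Now suppose that $h_a(x)=0$, and let $\mathcal B$ be the set of other optimal actions at $x$. There is a direction, tangent to the smallest face containing $x$, along which all the differences above have derivative one. A short vector in this direction satisfies (3), with some $c>0$, on a neighborhood of $x$ in $\mathcal X$. Finitely many such neighborhoods cover the compact set $\{h_a=0\}$. They also cover $\{|h_a|\le c\}$ once $c$ is small enough.

## F Auxiliary Results

**Lemma F.1 (Relative deviations; Pollard, Haussler [25]).** *Let $\mathcal G$ be a sup-norm separable class of measurable functions into $[0,4]$, and let $u>0$. Suppose that, on every $2n$ points, $\mathcal G$ has an empirical $L^1$ cover of radius $u/12$ and size at most $\mathcal N$. Let $\hat{\mathbb E}$ denote the average over $n$ i.i.d. points. With probability at least $1-4\mathcal Ne^{-nu/288}$, every $G\in\mathcal G$ satisfies*
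$$\mathbb EG\le2\hat{\mathbb E}G+u\qquad\text{and}\qquad\hat{\mathbb E}G\le2\mathbb EG+u.$$

This is the uniform bound of [25] on $|\hat{\mathbb E}G-\mathbb EG|/(2u+\hat{\mathbb E}G+\mathbb EG)$, taken at level $1/3$.

**Lemma F.2 (Nazarov, Sodin and Volberg [18, §1 and its closing remark]).** *Let $\nu$ be a probability measure with a log-concave density on a convex body $\mathcal X$. Let $E\subset\mathcal X$ be closed and $\lambda>1$. Let $E_\lambda$ be the set of $x\in E$ such that $|E\cap I|\ge(1-1/\lambda)|I|$ for every segment $I$ with $x\in I\subset\mathcal X$. Then $\nu(E_\lambda)\le\nu(E)^\lambda$.*
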